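# Minimum HGR Correlation with Weak Features: From Smoothed Marginals to the Law of the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the pairwise marginals of finite-valued features $\mathbf X=(X_1,\dots,X_p)$ and a finite-valued label $Y$ are known, and that no single feature says much about $Y$. How little can the whole vector say? We answer this question when the feature marginals are those of a mixture that gives weight $\delta$ to a product distribution with symbol probabilities at least $\alpha$. Let $\rho\in(0,1)$ be the additive lower bound on the Hirschfeld–Gebelein–Rényi (HGR) correlation, and let $\eta$ be the largest HGR correlation of one feature with $Y$. If $\eta\le c\,\delta\rho(1-\rho)$, then the minimum HGR correlation is exactly $\rho$. The constant $c$ depends only on $\alpha$ and the distribution of $Y$. The result holds for any number of features and classes, and the factors $\delta$ and $1-\rho$ have the best possible order. The reason is that, as $\eta/\delta\to0$, the marginals restrict the law of the posterior only through its mean and a lower bound on its covariance. This also determines the minimum mutual information in that limit. For a binary label we obtain a closed form, with error $O(\eta^2/\delta^2)$ when $\alpha$, $\rho$ and the distribution of $Y$ are fixed.

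## I. Introduction

The HGR maximal correlation [1] of $\mathbf X$ and $Y$ is
$$\rho_m(\mathbf X,Y)=\sup_{f,g}\mathbb E[f(\mathbf X)g(Y)],$$
where $f(\mathbf X)$ and $g(Y)$ have mean zero and variance one. Farnia, Razaviyayn, Kannan and Tse [2] proposed fitting a model by minimizing $\rho_m$ subject to low order information. For real variables with two given moments, they showed that a Gaussian distribution attains the bound given by linear regression. For categorical features and a binary label with given pairwise marginals, they obtained a similar bound $\rho$ from additive regression. It is attained exactly when some admissible distribution has an additive conditional expectation $\mathbb E[Y|\mathbf X]$, which can fail.

The test for tightness in [2], also used in [3], asks that the additive predictor be a valid probability at every point of the feature space. This is demanding in high dimension. For $p$ uncorrelated, unbiased and equally informative bits and a balanced label, it requires $\rho\le p^{-1/2}$. Yet in applications such as the genetic association studies discussed in [3], one expects many weak features to add up to a substantial correlation. One might also expect the discreteness of such features to stop mattering.

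Globerson and Tishby [4] had earlier proposed minimizing mutual information, and Farnia and Tse [5] extended that principle to generalized entropies. The difficulty of minimizing mutual information in high dimension was a motivation for [2]. This leads to the following question.

**Question:** If every individual feature is weak, does the regression bound become exact, as it is for real variables? Does it then also determine the minimum mutual information?

Weakness alone is not enough. We show that both answers are positive, the second asymptotically, when the features are weak compared with the amount of smoothing in their marginals. Section II shows that an additive function of such features can be given approximately any law with the correct mean and covariance, while all pairwise marginals are preserved exactly. Section III deduces the exact minimum HGR correlation. Section IV treats mutual information and other entropies, and closes with examples showing that the hypotheses have the right order.

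The result of Section II has precedents for unweighted sums of pairwise independent variables. Such sums can violate the central limit theorem [6], [7], and a sum of pairwise independent unbiased bits can be confined to a window of width $O(\sqrt p)$ [8]. Chen [9] studies a related failure of normality in survey sampling. Here the features may be strongly dependent, the additive function may be vector valued, and its law is prescribed in advance.

## II. Additive functions under fixed pairwise marginals

Each $X_i$ takes values in a finite set $\mathbb X_i$ with at least two elements. A function of $\mathbf x$ is *additive* if it is a sum of functions of one coordinate, and *pairwise* if it is a sum of functions of at most two. The pairwise marginals $\mu$ of $\mathbf X$ determine the expectation $\mathbb E_\mu$ of every pairwise function. We write $|\cdot|$ for the Euclidean norm.

For $0<\delta\le1$ and $\alpha>0$, call $\mu$ **$(\delta,\alpha)$-smooth** if it consists of the pairwise marginals of
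$$(1-\delta)\,\mathbb P_0+\delta\,r,\qquad r=r_1\otimes\cdots\otimes r_p,$$
where $\mathbb P_0$ is any distribution and $r_i(a)\ge\alpha$ for all $i,a$. Then $\alpha\le1/2$, and
$$\delta\,\mathbb E_rF\le\mathbb E_\mu F\quad\text{for every pairwise }F\ge0.\tag{1}$$

**Remark 1.** Pairwise independent features with positive symbol probabilities are smooth with $\delta=1$. Laplace smoothing with total weight $\delta$ gives $\alpha=1/m$ on alphabets of size $m$.

Independent noise also suffices. Suppose that, given a latent variable, the features are independent with distributions $y_i\ge\alpha$. Put $r_i=\mathbb Ey_i$, and define $\mathbb P_0$ by replacing $y_i$ with $(y_i-\alpha r_i)/(1-\alpha)$. Comparing covariances gives smoothness with $\delta=1-(1-\alpha)^2$.

**Theorem 1.** *Let $\mu$ be $(\delta,\alpha)$-smooth. Let $\ell$ be an additive function with values in $\mathbb R^k$ such that*
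$$\mathbb E_\mu\ell=0,\qquad\mathbb E_\mu\ell\ell^T=I,\qquad\big|\mathbb E_\mu[\ell\,\mathbf 1\{X_i=a\}]\big|\le\theta\,r_i(a)\quad\text{for all }i,a.$$
*Let $\nu$ be a finitely supported law on $\{|\sigma|\le M\}\subset\mathbb R^k$ with mean zero and identity covariance. If*
$$\varepsilon\triangleq\frac{27kM^2}{\alpha^2}\cdot\frac\theta\delta\le\frac1{7kM},$$
*then there is a joint distribution of $(\mathbf X,\sigma)$ under which $\mathbf X$ has pairwise marginals $\mu$, $\sigma$ has law $\nu$, and $|\ell(\mathbf X)-\sigma|\le\varepsilon$ with probability one.*

*Proof.* See the Appendix. ∎

**Remark 2.** The order $\theta/\delta$ is optimal. For even $p$, let $r$ be uniform on $\{\pm1\}^p$ and let $\mathbb P_0$ be uniform on $\{\sum_i x_i=0\}$. The function $\ell=\sum_iX_i/\sqrt{\delta p}$ has $\theta=\sqrt{\delta/p}$. If $\delta p$ is an odd square, then $\ell$ never comes closer than $\theta/\delta$ to $\pm1$.

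## III. Minimum HGR correlation distribution: weak-feature setting

Let $Y$ take $k+1\ge2$ values, with probabilities $\pi_y$ whose minimum is $\pi_*>0$. We are given $(\delta,\alpha)$-smooth feature marginals $\mu$, together with a distribution for each pair $(X_i,Y)$ that agrees with $\mu$ and $\pi$ on single variables. Let $\mathcal C$ be the class of joint distributions with all these marginals. We do not assume that $\mathcal C$ is nonempty. Put
$$\eta\triangleq\max_i\rho_m(X_i,Y),\qquad c\triangleq\frac{\alpha^3\pi_*^{3/2}}{400k^2}.$$

Choose vectors $\xi(y)\in\mathbb R^k$ so that $\xi(Y)$ has mean zero and identity covariance. Then $\xi(y)\cdot\xi(y')=\mathbf 1\{y=y'\}/\pi_y-1$. We identify a point $u$ of the simplex $\mathcal S=\operatorname{conv}\{\xi(y)\}$ with the distribution
$$y\mapsto\pi_y\,(1+\xi(y)\cdot u),\tag{2}$$
under which $\xi$ has mean $u$. Points of $\mathcal S$ have norm at most $\pi_*^{-1/2}$. By Jensen's inequality, a centered random point of $\mathcal S$ has covariance at most $I$.

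In these coordinates the posterior of $Y$ is $U=\mathbb E[\xi(Y)|\mathbf X]$, and $\rho_m^2(\mathbf X,Y)=\lambda_{\max}(\mathbb EUU^T)$. The additive least squares predictor $L$ is defined by
$$\mathbb E_\mu[Lf]=\mathbb E[\xi(Y)f(\mathbf X)]\quad\text{for all additive }f.$$
The right side depends only on the given marginals, and (1) shows that $L$ exists and is unique. Set
$$\Gamma\triangleq\mathbb E_\mu LL^T,\qquad\rho\triangleq\sqrt{\lambda_{\max}(\Gamma)}.$$
Under any $\mathbb P\in\mathcal C$, the predictor $L$ is the orthogonal projection of $U$ onto the additive functions. Hence
$$U\in\mathcal S,\qquad\mathbb EU=0,\qquad\mathbb EUU^T\succeq\Gamma,\tag{3}$$
and so $\rho_m(\mathbf X,Y)\ge\rho$. For $k=1$ this is the lower bound of [2]. **From now on we assume $0<\rho<1$.**

The next theorem is an approximate converse to (3).

**Theorem 2.** *Let $0<\beta<1$ and $\lambda>0$. Let $U_0$ be a centered, finitely supported random point of $(1-\beta)\mathcal S$ with covariance $C$. Suppose that $C\succeq\Gamma$, $C\succeq\lambda^2I$ and $|C^{-1/2}U_0|\le M$. If*
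$$\varepsilon\triangleq\frac{27kM^2}{\alpha^3\lambda}\cdot\frac\eta\delta\le\min\Big\{\frac1{7kM},\ \beta\sqrt{\pi_*}\Big\},\tag{4}$$
*then some $\mathbb P\in\mathcal C$ can be coupled with $U_0$ and a random point $\widetilde U\in\mathcal S$ so that*
$$|\widetilde U-U_0|\le\varepsilon,\qquad\mathbb E\widetilde U\widetilde U^T=C,\qquad U=\mathbb E[\widetilde U|\mathbf X].$$
*If $C=\Gamma$, then $U=\widetilde U=L(\mathbf X)$.*

*Proof.* Adjoin as extra features the coordinates of $Z_1,\dots,Z_N$, which are independent uniform points of $\{\pm1\}^k$, independent of $\mathbf X$. The enlarged pairwise marginals are still $(\delta,\alpha)$-smooth. The additive function
$$\ell=C^{-1/2}L(\mathbf X)+\big(I-C^{-1/2}\Gamma C^{-1/2}\big)^{1/2}\,\frac{Z_1+\dots+Z_N}{\sqrt N}$$
has mean zero and identity covariance. For an original feature,
$$\big|\mathbb E[\ell\,\mathbf 1\{X_i=a\}]\big|=\big|C^{-1/2}\,\mathbb E[\xi(Y)\mathbf 1\{X_i=a\}]\big|\le\eta/\lambda.$$
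For an extra feature the corresponding norm is at most $N^{-1/2}$. Since $\rho>0$ implies $\eta>0$, Theorem 1 applies for large $N$ with $\theta=\eta/(\alpha\lambda)$ and $\sigma=C^{-1/2}U_0$.

Under the resulting distribution, put $\widetilde U=C^{1/2}\ell$. Its covariance is $C$, and $|\widetilde U-U_0|\le\varepsilon$ because $C\preceq I$. Moreover,
$$1+\xi(y)\cdot\widetilde U\ge\beta-\varepsilon\pi_*^{-1/2}\ge0,$$
so $\widetilde U\in\mathcal S$. Given all the other variables, draw $Y$ from (2) with $u=\widetilde U$. Then $U=\mathbb E[\widetilde U|\mathbf X]$.

Each extra feature is still independent of each single $X_i$. Therefore
$$\mathbb E[\xi(Y)\mathbf 1\{X_i=a\}]=\mathbb E[\widetilde U\,\mathbf 1\{X_i=a\}]=\mathbb E_\mu[L\,\mathbf 1\{X_i=a\}].$$
By the definition of $L$, the pairs $(X_i,Y)$ have the prescribed distributions. If $C=\Gamma$, the extra features have coefficient zero and $\widetilde U=L(\mathbf X)$. ∎

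Theorem 2 matches the law of $U_0$ only approximately, but it matches the covariance exactly. This is enough to give the exact minimum HGR correlation.

**Theorem 3.** *If $\eta\le c\,\delta\rho(1-\rho)$, then $\mathcal C$ is nonempty and*
$$\min_{\mathbb P\in\mathcal C}\rho_m(\mathbf X,Y)=\rho.$$
*For binary $Y$, the minimum is attained by a distribution with additive $\mathbb E[Y|\mathbf X]$.*

*Proof.* Let $W$ have law $\pi$, and take $U_0=\rho\,\xi(W)$. Then $C=\rho^2I\succeq\Gamma$. With $\beta=1-\rho$, $\lambda=\rho$ and $M=\pi_*^{-1/2}$, we have
$$\varepsilon\le\frac{27(1-\rho)\sqrt{\pi_*}}{400k},$$
so (4) holds. The distribution of Theorem 2 satisfies $\mathbb EUU^T\preceq\mathbb E\widetilde U\widetilde U^T=\rho^2I$. Hence $\rho_m\le\rho$, and (3) gives the reverse inequality. If $k=1$, then $C=\Gamma$ and $U=L(\mathbf X)$. ∎

For pairwise independent unbiased bits, each with correlation $\rho/\sqrt p$ with a binary label, the theorem covers every $\rho\le1-1/(c\sqrt p)$. In the remarks below, the features take values $\pm1$ and $S=\sum_iX_i$.

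**Remark 3.** Theorem 4 of [2] states that tightness is *equivalent* to the predictor being a valid probability on the whole feature space. That condition is sufficient but not necessary. The necessity argument evaluates $\mathbb E[Y|\mathbf X=\mathbf x]$ at points that may have probability zero.

For example, let $p=4$ and let $\mathbf X$ be uniform on $\{|S|=2\}$, so that the features are pairwise independent. Set $\mathbb P(Y=1|\mathbf X)=\frac12+\frac3{16}S$. This distribution is additive, so the bound is tight. The predictor equals $5/4$ at $(1,1,1,1)$.

**Remark 4.** With three classes, the bound can be tight although no distribution in $\mathcal C$ has an additive posterior. Let $Y$ be uniform on $\{-1,0,1\}$, let the features be pairwise independent, and prescribe $\mathbb E[X_i|Y]=bY$ with $b=\rho\sqrt{3/(2p)}$. The lower bound is $\rho$ and $\eta=\rho/\sqrt p$, so Theorem 3 applies for large $p$. An additive posterior would give $\mathbb P(Y=\pm1|\mathbf X)=(1\pm bS)/3$. This forces $b^2\,\mathbb ES^2\le1$, which is false when $\rho^2>2/3$.

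## IV. Minimum information distribution: weak-feature setting

We keep the assumptions of Section III. Let $\varphi$ be a continuous concave function on $\mathcal S$. Let $\omega(t)$ be its largest change between two distributions at total variation distance at most $t$. If $\varphi$ is Shannon entropy, then $\mathbb E\varphi(U)=H(Y|\mathbf X)$, and maximizing it minimizes $I(\mathbf X;Y)$. Define
$$\mathcal H\triangleq\max\big\{\mathbb E\varphi(U_0):\ U_0\in\mathcal S,\ \mathbb EU_0=0,\ \mathbb EU_0U_0^T\succeq\Gamma\big\}.$$
The choice $U_0=\xi(W)$ is feasible. By compactness and Carathéodory's theorem, the maximum is attained by a law with $O(k^2)$ atoms. The size of this problem therefore does not depend on $p$.

**Theorem 4.** *If $0<t\le1$ and $\eta\le c\,\delta(1-\rho)t^{5/2}$, then $\mathcal C$ is nonempty and*
$$\mathcal H-\omega(t)-t\,\omega(1)\le\max_{\mathbb P\in\mathcal C}\mathbb E\varphi(U)\le\mathcal H.$$

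*Proof.* The upper bound follows from (3). For the lower bound, draw $U_1$ from a finitely supported maximizer with probability $1-t$, and from the law of $\xi(W)$ otherwise. Then $\mathbb E\varphi(U_1)\ge\mathcal H-t\,\omega(1)$, and its covariance satisfies $I\succeq C_1\succeq(1-t)\Gamma+tI$.

Put $\beta=t(1-\rho)/2$ and $U_0=(1-\beta)U_1$. The covariance of $U_0$ is at least $C_1-2\beta I\succeq\Gamma$. We may take $\lambda=\sqrt t/2$ and $M=(t\pi_*)^{-1/2}$. These give
$$\varepsilon\le\frac{54(1-\rho)t\sqrt{\pi_*}}{400k},$$
so Theorem 2 applies. By (2) and the Cauchy–Schwarz inequality, the total variation distance between $\widetilde U$ and $U_1$ is at most $\varepsilon/2+\beta\le t$. Jensen's inequality gives
$$\mathbb E\varphi(U)\ge\mathbb E\varphi(\widetilde U)\ge\mathbb E\varphi(U_1)-\omega(t).\qquad∎$$

For a binary label, the minimum mutual information has a closed form, and one distribution serves both principles. Write $h_b$ for the binary entropy in nats.

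**Theorem 5.** *Let $Y\in\{0,1\}$, and define*
$$\gamma=\pi_0\pi_1(1-\rho^2),\qquad u=\frac{1-\sqrt{1-4\gamma}}2,\qquad I_*=h_b(\pi_1)-h_b(u).$$
*Every $\mathbb P\in\mathcal C$ has $I(\mathbf X;Y)\ge I_*$. There are $c',c''>0$, depending only on $\alpha,\pi,\rho$, such that if $\eta\le c'\delta$, then some $\mathbb P\in\mathcal C$ satisfies both*
$$\rho_m(\mathbf X,Y)=\rho\qquad\text{and}\qquad I(\mathbf X;Y)\le I_*+c''(\eta/\delta)^2.$$

*Proof.* The classical expansion of binary entropy gives $h_b(x)=\phi(x(1-x))$, where
$$\phi(v)=\log2-\sum_{n\ge1}\frac{(1-4v)^n}{2n(2n-1)}.$$
Thus $\phi$ is increasing and concave on $[0,1/4]$, and $\phi''$ is bounded on $[\gamma/2,1/4]$. Let $P=\mathbb P(Y=1|\mathbf X)$. By (3), $\mathbb E[P(1-P)]\le\gamma$. Hence $H(Y|\mathbf X)\le\phi(\gamma)=h_b(u)$.

For the other direction, note that $u<\pi_1<1-u$. Let $P_0$ take values in $\{u,1-u\}$ and have mean $\pi_1$. The corresponding point $U_0=(P_0-\pi_1)/\sqrt{\pi_0\pi_1}$ has variance $\rho^2=\Gamma$. For small enough $c'$, Theorem 2 applies with $\beta=u$, $\lambda=\rho$, $M=1/(\rho\sqrt{\pi_*})$ and $\varepsilon\le\gamma/2$.

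The resulting posterior is additive, so $\rho_m=\rho$. Also, $P(1-P)$ has mean exactly $\gamma$ and stays within $\varepsilon$ of $\gamma$. Taylor's theorem gives $\mathbb E\phi(P(1-P))\ge\phi(\gamma)-O(\varepsilon^2)$. ∎

Here $\gamma$ is the least squares value $\gamma^{\rm lb}$ of [2]. For a balanced label, $I_*$ is the capacity of a binary symmetric channel with crossover probability $(1-\rho)/2$. A two-point minimizer was also observed in a one-dimensional moment problem in [4, Section 8].

We finish with two examples on the hypothesis of Theorem 3. In both, $Y$ is uniform on $\{\pm1\}$ and $\alpha=1/2$.

**Remark 5.** The dependence on $\delta$ is optimal. Let $p\ge8$ be even. Let $J$ be independent of $Y$ and equal to $1$ or $2$ with probabilities $2/3$ and $1/3$. Draw $\mathbf X$ uniformly from $\{S=2JY\}$. Then $\mathbb ES^2=8$ and $\mathbb E[SY]=8/3$. The feature marginals are those of Remark 2 with $\delta=8/p$, and symmetry gives
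$$\eta=\delta/3,\qquad\rho=\sqrt{8/9}.$$
Since $SY$ is even, $(SY-2)(SY-4)=S^2-6SY+8$ is nonnegative. Its expectation is fixed by the marginals and equals zero. So every distribution in $\mathcal C$ has $Y=\operatorname{sign}S$, and hence $\rho_m=1$. In particular, $\eta\to0$ alone does not give even approximate tightness.

**Remark 6.** The factor $1-\rho$ is also of optimal order. Let $p=j(j+2)$ for an integer $j\ge1$. Let $\mathbf X$ be exchangeable and symmetric, with $|S|=j$ with probability $(j+2)/(2j+2)$ and $|S|=j+2$ otherwise. Then $\mathbb ES^2=p$, so the features are pairwise independent and $\delta=1$.

Set $\mathbb E[Y|\mathbf X]=t\operatorname{sign}S$ with $t=1-1/(2j+2)$. Since $\mathbb E|S|=p/(j+1)$, we obtain
$$L=\frac{tS}{j+1},\qquad\rho=\frac{t\sqrt p}{j+1},\qquad\eta=\frac t{j+1}\le2(1-\rho).$$
Every member of $\mathcal C$ has $\mathbb ES^2>j^2$. By parity it gives positive probability to $|S|\ge j+2$, where $|L|>1$. Thus $U\ne L$ and the bound is not attained, while $\rho\to1$ as $j\to\infty$.

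We do not claim that the constant $c$ or the factor $\rho$ in Theorem 3 is optimal.

## References

[1] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

[2] F. Farnia, M. Razaviyayn, S. Kannan and D. Tse, "Minimum HGR correlation principle: From marginals to joint distribution," arXiv:1504.06010, 2015.

[3] M. Razaviyayn, F. Farnia and D. Tse, "Discrete Rényi classifiers," *NIPS*, 2015.

[4] A. Globerson and N. Tishby, "The minimum information principle for discriminative learning," *UAI*, 2004.

[5] F. Farnia and D. Tse, "A minimax approach to supervised learning," *NIPS*, 2016.

[6] S. Janson, "Some pairwise independent sequences for which the central limit theorem fails," *Stochastics*, vol. 23, 1988.

[7] B. Avanzi, G. Boglioni Beaulieu, P. Lafaye de Micheaux, F. Ouimet and B. Wong, "A counterexample to the central limit theorem for pairwise independent random variables having a common arbitrary margin," arXiv:2003.01350, 2020.

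[8] R. Boppana, J. Håstad, C. H. Lee and E. Viola, "Bounded independence versus symmetric tests," *ACM Trans. Comput. Theory*, vol. 11, 2019.

[9] J. Chen, "Low-order inclusion probabilities do not determine asymptotic normality," arXiv:2610.09168, 2026.

## Appendix

### Proof of Theorem 1

We use linear programming duality, as is standard in the study of limited independence. If the required distribution does not exist, a pairwise function certifies this. We minimize a penalized version of that certificate. Optimality under changes of one coordinate forces $\ell$ close to $\sigma$ at the minimizer, and the certificate turns out to have the wrong sign there.

Put $\tau=\varepsilon/3\le1/(21kM)$, and note that $M^2\ge k\ge1$. Write $\ell(\mathbf x)=\ell_0+\sum_i\ell_i(x_i)$ with $\mathbb E_{r_i}\ell_i=0$. Let $b_i=\max_a|\ell_i(a)|$ and $b^2=\sum_ib_i^2$. By (1),
$$b^2\le\frac{\mathbb E_r|\ell|^2}\alpha\le\frac k{\alpha\delta},\qquad\text{so}\qquad\theta b\le\tau/9.\tag{5}$$

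**Step 1: A difference operator.** Let $v_i(a)=\mathbb E_\mu[\ell\,\mathbf 1\{X_i=a\}]$, so that $\sum_av_i(a)=0$. Write $\mathbf x^{i\to a}$ for $\mathbf x$ with its $i$th coordinate replaced by $a$. For a real function $F$, define
$$\mathcal DF(\mathbf x)=\sum_{i,a}v_i(a)\big[F(\mathbf x^{i\to a})-F(\mathbf x)\big]\in\mathbb R^k.$$
For additive $F$, this is the constant $\mathbb E_\mu[\ell F]$. In particular, $\mathcal D(e\cdot\ell)=e$ for $e\in\mathbb R^k$. Expanding the square gives, for every $y\in\mathbb R^k$,
$$\big|\mathcal D(|\ell-y|^2)-2(\ell-y)\big|\le4\theta b^2.\tag{6}$$

**Step 2: A decomposition.** We claim that every pairwise function $q$ can be written as
$$q=f+\ell\cdot g+\ell^TB\ell,\tag{7}$$
where $B$ is a symmetric matrix, $f$ is pairwise, $g=(g_1,\dots,g_k)$ is additive, and $\mathcal Df=\mathcal Dg_j=0$ for all $j$.

Identify $\mathbf x$ with its vector of indicators in the affine space
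$$\mathcal A=\Big\{z=(z_i):\ z_i\in\mathbb R^{\mathbb X_i},\ \sum_az_i(a)=1\Big\}.$$
Let $T_i\subset\mathbb R^{\mathbb X_i}$ be the subspace of vectors with sum zero, with norm $\|\cdot\|_1$. Extend $\ell$ affinely to $\mathcal A$, and call its linear part $\Lambda$. Define $V_ie=(v_i(a)\cdot e)_a\in T_i$ and $V=(V_i)_i$. Then
$$\Lambda V=I,\qquad\|V_ie\|_1\le\theta|e|,\qquad|\Lambda y|\le b_i\|y\|_1\quad(y\in T_i).$$
The map $\Pi z=z-V\ell(z)$ satisfies $\Pi(z+Ve)=\Pi z$.

Let $A$ be a polynomial of degree at most two on $\mathcal A$ that extends $q$. We will adjust $A$ so that $A\circ\Pi$ is affine in each $z_i$ separately. Given symmetric bilinear forms $D_i$ on $T_i$, add to $A$ the polynomial
$$\sum_i\Big[D_i(z_i-r_i,z_i-r_i)-\sum_az_i(a)\,D_i(\mathbf 1_a-r_i,\mathbf 1_a-r_i)\Big],$$
which vanishes at every indicator vector. The restriction to $T_i$ of the quadratic part of $A\circ\Pi$ changes by
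$$(\mathcal TD)_i(y,y')=D_i(y,y')-D_i(y,V_i\Lambda y')-D_i(V_i\Lambda y,y')+\sum_jD_j(V_j\Lambda y,V_j\Lambda y').$$
Let $\|D\|$ be the sum of the bilinear norms of the $D_i$. Then
$$\|\mathcal TD-D\|\le(2\theta b+\theta^2b^2)\|D\|.$$
By (5) the factor is less than one, so $\mathcal T$ is invertible. We can therefore choose $D$ to make all these restrictions vanish.

Now expand
$$A(\Pi z+Vy)=f(z)+y\cdot g(z)+y^TBy,$$
where $f=A\circ\Pi$ and $g$ is affine. Taking $y=\ell(z)$ gives (7). Both $f$ and $g$ are constant along every direction $Ve$. For a polynomial that is affine in each $z_i$, the operator $e\cdot\mathcal D$ is exactly the derivative along $Ve$. This proves the claim.

Since $\mathbb E_\mu[\ell g_j]=\mathcal Dg_j=0$, we also have
$$\mathbb E_\mu q=\mathbb E_\mu f+\operatorname{tr}B.\tag{8}$$

**Step 3: The penalized certificate.** Suppose that the theorem fails. Separating a point from a polytope gives a pairwise function $q$ and a function $\psi$ on the support of $\nu$ such that
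$$q(\mathbf x)+\psi(\sigma)\ge0\ \text{ whenever }|\ell(\mathbf x)-\sigma|\le3\tau,\qquad\mathbb E_\mu q+\mathbb E_\nu\psi<0.\tag{9}$$
Decompose $q$ as in (7), and put
$$Q(\mathbf x,\sigma)=f(\mathbf x)+\sigma\cdot g(\mathbf x)+\sigma^TB\sigma+\psi(\sigma),\qquad G(\mathbf x,\sigma)=g(\mathbf x)+2B\sigma.$$
Then
$$q+\psi=Q+(\ell-\sigma)\cdot G+(\ell-\sigma)^TB(\ell-\sigma).\tag{10}$$
For $\kappa\ge0$ and $s\in\mathbb R^k$ with $|s|\le\tau$, define
$$\Phi(\mathbf x,\sigma,s)=Q(\mathbf x,\sigma)+s\cdot G(\mathbf x,\sigma)+\kappa\,|\ell(\mathbf x)-\sigma-2s|^2+\kappa.$$

Take any random pair $(\sigma,s)$ with $\sigma\sim\nu$, $\mathbb Es=0$ and $|s|\le\tau$. Independently, take $\mathbf X$ with marginals $\mu$. Since $\mathbb E|\sigma+2s|^2\le(\sqrt k+2\tau)^2\le2k$, identity (8) gives
$$\mathbb E\Phi\le\mathbb E_\mu q+\mathbb E_\nu\psi+2\,\mathbb E[s^TB\sigma]+4k\kappa.\tag{11}$$

The choice $s=0$ shows that $\min\Phi<0$ when $\kappa=0$. The minimum is continuous in $\kappa$ and tends to infinity. Fix $\kappa>0$ for which $\min\Phi=0$, and let $(\mathbf x^*,\sigma^*,s^*)$ be a minimizer.

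Let $e$ be a unit eigenvector of $B$ whose eigenvalue has the largest absolute value. In (11), take $s=\pm(\tau/M)(e\cdot\sigma)e$, with sign opposite to that eigenvalue. As $\Phi\ge0$, we obtain
$$\|B\|\le2kM\kappa/\tau.\tag{12}$$

**Step 4: Changes of one coordinate.** Put $F=\Phi(\cdot,\sigma^*,s^*)$ and
$$\mathcal N=\sum_{i,a}r_i(a)\big[F((\mathbf x^*)^{i\to a})-F(\mathbf x^*)\big].$$
Every bracket is nonnegative, so
$$|\mathcal DF(\mathbf x^*)|\le\theta\mathcal N.\tag{13}$$
We now bound $\mathcal N$ independently of $p$.

For $t\in[-\alpha,1]$, each $(1-t)r_i+t\mathbf 1_{x_i^*}$ is a probability distribution. The expectation of $\Phi(\cdot,\sigma,s)$ under their product has the form
$$a_0(\sigma,s)+a_1(\sigma,s)\,t+a_2t^2\ge0.\tag{14}$$
The part of $\Phi$ that depends on $\mathbf x$ is
$$f+\kappa|\ell|^2+(\sigma+s)\cdot g-2\kappa(\sigma+2s)\cdot\ell.$$
Hence $a_1$ is affine in $(\sigma,s)$ and $a_2$ is constant. Write $a_1^*=a_1(\sigma^*,s^*)$. Differentiating at $t=1$ gives $\mathcal N=-a_1^*-2a_2$.

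Take $\sigma\sim\nu$ and $s=\zeta s^*$, where $\zeta$ is an independent uniform sign. By (1), (9) and (11),
$$\mathbb Ea_0\le K\triangleq4k\kappa/\delta.$$
Averaging (14) over $t=\pm\alpha$ and over $(\sigma,s)$ gives $-a_2\le K/\alpha^2$.

Next let $J=1+\sigma\cdot\sigma^*+\zeta$. Since $a_1$ is affine and $\sigma$ is centered with identity covariance,
$$\mathbb E[Ja_1]=a_1^*,\qquad|J|\le3M^2,\qquad\mathbb EJ^2=2+|\sigma^*|^2\le3M^2.$$
Substitute $t=\alpha J/(3M^2)$ in (14) and take expectations. This gives
$$-a_1^*\le\frac{3M^2K}\alpha+w\,a_2,\qquad\text{where }w=\frac{\alpha\,\mathbb EJ^2}{3M^2}\in[0,1].$$
Using $\alpha\le1/2$ and $M\ge1$, we conclude that
$$\mathcal N\le\frac{3M^2K}\alpha+(2-w)(-a_2)\le\frac{4M^2K}{\alpha^2}=\frac{16kM^2\kappa}{\alpha^2\delta}.\tag{15}$$

**Step 5: The contradiction.** Put $d=\ell(\mathbf x^*)-\sigma^*-2s^*$. The operator $\mathcal D$ annihilates $f$ and $g$, so only the penalty contributes to $\mathcal DF$. By (5), (6), (13) and (15),
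$$2|d|\le\frac{\theta\mathcal N}\kappa+4\theta b^2\le\frac{18kM^2\theta}{\alpha^2\delta}=2\tau.$$
Thus $|\ell(\mathbf x^*)-\sigma^*|\le3\tau$.

Write $G^*=G(\mathbf x^*,\sigma^*)$. Choose $s$ with $|s|\le\tau$ and $s\cdot G^*=-\tau|G^*|$. Since $|\ell(\mathbf x^*)-\sigma^*-2s|\le5\tau$, the optimality of $s^*$ gives
$$s^*\cdot G^*+\tau|G^*|\le25\kappa\tau^2.$$
Therefore
$$(\ell(\mathbf x^*)-\sigma^*)\cdot G^*=(2s^*+d)\cdot G^*\le s^*\cdot G^*+25\kappa\tau^2.$$
Because $\Phi$ vanishes at the minimizer, $Q(\mathbf x^*,\sigma^*)+s^*\cdot G^*\le-\kappa$. Substituting these bounds and (12) into (10) gives
$$q(\mathbf x^*)+\psi(\sigma^*)\le\kappa\big(-1+25\tau^2+18kM\tau\big)\le\kappa\Big(-1+\frac{25}{441}+\frac{18}{21}\Big)<0.$$
This contradicts (9). ∎
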